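\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Weak Language-Induced Priors Suffice for Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Language-Induced Prior (LIP) uses a language model to score source domains by their relevance to a target. The existing cold-start guarantee needs a nearly correct prior and a null model that separates relevant sources from irrelevant ones. We show that, in the same hierarchical model with many sources, it is enough for the prior to be positively correlated with relevance. A LIP with correlation $\rho$ turns $r$ relevant sources into an explicit effective number $m\ge\rho^2r$. For a Gaussian mean in dimension $d$, with $N_0$ target samples and $N$ samples per source, a polynomial-time estimator has squared error of order $d/(N_0+Nm)+1/(N_0+N\sqrt m)$ once $m$ exceeds a constant. It knows neither the null nor $m$, and it needs no separation and no majority of relevant sources. The rate is minimax for $d\le m$. In a high-dimensional regime, the minimax risk equals that of an oracle with $m$ relevant sources, including the constant. The method also works without a likelihood: two observations per source and no target data suffice to learn any class of finite VC dimension, at the analogous rate up to logarithms.
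\end{abstract}

\section{Introduction}

A learner with little target data must borrow from source domains, but it has little evidence about which sources resemble the target. More source data does not by itself resolve this cold-start problem. If the sources form two groups of equal size, nothing in them indicates which group matches the target.

\citet{chen2026} supply the missing information from text. A Large Language Model (LLM) reads a description of the target and answers multiple choice questions about the sources. Its answers define a prior over source relevance, the LIP, which guides an Expectation-Maximization (EM) algorithm. For Gaussian means, their Theorem~4.1 gives the mean squared error (MSE) of an oracle that knows the relevant set. It requires a null density that separates the two kinds of sources by a margin, a per-source sample size at least proportional to the dimension, and so little prior mass on irrelevant sources that the prior-weighted average is already close to the target. For other priors, they prove consistency as the target sample grows, which says nothing about the cold start.

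Language models make mistakes, so it matters what a mediocre prior is worth. Suppose one source in five is relevant, and the LLM flags $60\%$ of the relevant sources and $40\%$ of the others. Then $73\%$ of the flagged sources are irrelevant. Suppose also that the irrelevant sources follow an unknown distribution and may lie arbitrarily close to the target. Can such a prior replace target data?

It can. The difference between high-scoring and low-scoring sources points toward the target, even if both groups are mostly irrelevant. Following this direction far enough requires negative weights. The place to stop can be found from the sources alone: it is where the weighted sources cease to differ from one another. We obtain the following results.
\begin{itemize}[leftmargin=*]
\item \textbf{Cold start under a weak LIP.} For Gaussian means, an efficient estimator attains the rate in the abstract for every null and every positively correlated LIP with enough effective sources (Theorem~\ref{thm:main}).
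\item \textbf{The exact value of a LIP.} In a high-dimensional regime, the minimax MSE is the oracle formula of \citet{chen2026} with the number of relevant sources replaced by $m$ (Theorem~\ref{thm:sharp}).
\item \textbf{Models without a likelihood.} An analogous rate holds for arbitrary distributions and any VC class, with no target data (Theorem~\ref{thm:free}). \citet{chen2026} leave nonparametric and likelihood-free models as future work.
\item \textbf{Lower bounds.} Both terms of the rate are necessary even if the null is known (Theorem~\ref{thm:lower}). Ignorance of the null therefore costs nothing in the rate.
\end{itemize}

\subsection{Related Work}

\paragraph{Sources of Unknown Relevance.} Without side information, oracle rates are generally unattainable \citep{hanneke2022,chakraborty2026}. These papers restore adaptation, fully or partly, given a correct ranking of the sources, or under clustering or separation. With a constant LIP, our Gaussian model is the mean shift contamination model. In one dimension, if a fixed minority fraction of the $K$ sources is irrelevant, its minimax squared error is of order $1/(N\log K)$ \citep{kotekal2024}. With a relevant minority, the sources do not identify the target. We show that side information with any fixed positive correlation gives $1/(N\sqrt K)$ in both cases.

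\paragraph{Signed Weights and Label Noise.} When membership probabilities are known, removing a mixture component with signed weights is classical \citep{pivk2005,maiboroda2012,natarajan2013}. When they are unknown, the components are only partially identified \citep{henry2014}, and one usually assumes irreducibility or a substitute for it \citep{scott2013,katz2019,zhu2023}. \citet{ramaswamy2016} estimate a mixture proportion by extrapolating kernel mean embeddings along a ray. We use the same geometry with a different stopping rule, which needs no irreducibility.

\paragraph{Mixtures with Repeated Measurements.} Conditionally independent observations identify mixtures under rank conditions or bounds on the number of components \citep{hall2003,hu2008,vandermeulen2019}. \citet{hirose2026} use conditional independence in place of irreducibility to estimate a mixture proportion, and our variance equation is a moment condition of that kind. What we add is a finite sample theory that is uniform over all nulls, including those for which the equation degenerates, and in which the cost of degeneracy does not grow with the dimension. The fourth-root rate in a two-component mixture with one known component is due to \citet{gadat2020}. Our two-point lower bound adapts that phenomenon.

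\section{Setting}

\paragraph{Problem Formulation.} The target dataset $\cD_0$ consists of $N_0\ge0$ independent draws from $P_0$. There are $K\ge2$ sources.

\begin{assumption}[Hierarchical model]\label{ass:model}
There are an unknown $p\in[0,1]^K$ and an unknown probability measure $\phi$ on distributions, the null. Independently across sources and of $\cD_0$, source $k$ draws $c_k\sim\mathrm{Bernoulli}(p_k)$. It has distribution $P_k=P_0$ if $c_k=1$, and $P_k\sim\phi$ otherwise. Its dataset $\cD_k$ consists of $N$ independent draws from $P_k$.
\end{assumption}

This assumption is in force throughout. It is the model of \citet{chen2026} with $\tau=0$, the case of their finite sample theorem, except that the true probabilities $p$ may differ from the LIP. A fixed relevant set $R$ corresponds to $p=\one_R$. In the \emph{Gaussian case}, $P_k=\cN(\theta_k,\sigma^2I_d)$ with known $\sigma$, the null is an arbitrary law of the mean, and $\hat\theta_k$ is the sample mean of $\cD_k$.

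\paragraph{Quality of the LIP.} The LIP is a known, fixed, nonconstant vector $\pi\in\R^K$. Bars denote averages over sources. Put
\[
z=\frac{\pi-\bar\pi\one}{\|\pi-\bar\pi\one\|},\qquad r=\sum_kp_k .
\]
Thus $r$ is the expected number of relevant sources. We call the LIP \emph{informative} if $\ip zp>0$. In that case we define
\begin{equation}\label{eq:m}
\rho=\frac{\ip zp}{\sqrt{K\bar p(1-\bar p)}},\qquad m=\frac{\rho^2r}{1-\bar p+\bar p\rho^2}.
\end{equation}
Here $\rho$ is the correlation between $\pi_k$ and $c_k$ for a uniformly chosen source, and $m$ is the \emph{effective number of sources}. We have $\rho^2r\le m\le r$, and a perfect LIP has $m=|R|$. None of $p$, $\rho$, $r$ and $m$ is known to the learner.

\begin{remark}[One pass of elicitation suffices]
Let the $c_k$ be i.i.d.\ and nondegenerate. Partition the sources into subgroups of a fixed size and query each subgroup once, independently. Suppose the LLM follows the conditional logit model of \citet{chen2026}, with one utility for relevant sources and any smaller one for irrelevant sources. Let $\pi_k$ indicate that source $k$ was chosen. Given $(c,\pi)$, Assumption~\ref{ass:model} holds with $p=c$. By the law of large numbers, $\rho\to\mathrm{corr}(\pi_1,c_1)>0$, so $m$ grows linearly in $K$.
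\end{remark}

\section{Methodology}

\subsection{Extrapolating the LIP}

Consider the weights $w_k(t)=1/K+tz_k$ for $t\ge0$. They sum to one, and $t=0$ pools all sources. The weighted average of the laws of the $P_k$ is the signed measure
\begin{equation}\label{eq:ray}
\Lambda_t=a(t)\,\delta_{P_0}+(1-a(t))\,\phi,\qquad a(t)=\bar p+t\ip zp .
\end{equation}
For an informative LIP, the null cancels at $t^*=(1-\bar p)/\ip zp$, and direct substitution gives
\begin{equation}\label{eq:norm}
\Lambda_{t^*}=\delta_{P_0},\qquad \|w(t^*)\|^2=1/K+(t^*)^2=1/m .
\end{equation}
Nonnegative weights can remove the coefficient of $\phi$ only by using sources with $p_k=1$ exclusively. Signed weights need no such source. The difficulty is that $t^*$ is unknown.

\paragraph{Sample Splitting.} Fix a confidence parameter $L\ge1$ and a fraction $q\in(0,1/2]$. Independently assign each source to fold $I_1$ with probability $q_1=1-q$, and otherwise to fold $I_2$, with $q_2=q$. For a statistic $F$ of one dataset, write $\E_PF$ for its mean when the data are drawn from $P$, and set
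\[
\hat E_{j,t}F=\frac1{q_j}\sum_{k\in I_j}w_k(t)F(\cD_k),\qquad E_tF=\int\E_PF\,d\Lambda_t(P),\qquad \epsilon(t)=\frac{5\sqrt L}{q}\Bigl(\frac1{\sqrt K}+t\Bigr).
\]
By \eqref{eq:norm}, $\epsilon_*:=\epsilon(t^*)\le(8/q)\sqrt{L/m}$. Below, $c$, $C$ and their indexed versions denote positive constants that depend only on $q$.

\paragraph{The Stopping Rule.} A \emph{probe} is a pair of statistics $(F,G)$, where $F$ takes values in the unit ball of a separable Hilbert space, $G\in[0,1]$, and $\E_PG=\|\E_PF\|^2$ for every $P$ in the model. Then $E_tG-\|E_tF\|^2$ is the between-source variance of $\E_PF$ under $\Lambda_t$. It is nonnegative before $t^*$ and nonpositive afterward. We stop at the last time at which it is significantly positive:
\begin{equation}\label{eq:stop}
\hat t=\sup\Bigl(\{0\}\cup\bigl\{t\ge0:\ \hat E_{j,t}G-\epsilon(t)>\bigl(\|\hat E_{j,t}F\|+\epsilon(t)\bigr)^2\bigr\}\Bigr).
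\end{equation}
The difference of the two sides is concave in $t$ and tends to $-\infty$, so $\hat t$ is finite and is found by a one-dimensional search. Stopping at the first time of small variance would fail. If $\phi$ is a point mass and relevant sources are rare, the variance is already small at $t=0$.

\begin{lemma}[Extrapolation]\label{lem:ray}
Let the LIP be informative. Run \eqref{eq:stop} on fold $j$ with a probe that may depend on the split and on the data of the other fold. Put $\Delta=\|\E_{P_0}F-\int\E_PF\,d\phi(P)\|$. With probability at least $1-Ce^{-L}$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\|\hat E_{j,t}F-E_tF\|\le\epsilon(t)$ for all $t\ge0$;
\item $\hat t\le t^*$ and $(1-a(\hat t))\Delta^2\le40\epsilon_*$;
\item $\|\hat E_{j,\hat t}F-\E_{P_0}F\|\le\epsilon_*+\sqrt{40\epsilon_*}$.
\end{enumerate}
\end{lemma}

The lemma does not say that $\hat t$ is close to $t^*$. It says that $\hat t$ can be far from $t^*$ only when the null is close to the target. Applied to a whole $d$-dimensional parameter, it gives a squared error proportional to $d/\sqrt m$. Both estimators below improve this to $d/m+1/\sqrt m$. They use the first fold to find the one direction in which stopping matters, and the second fold to stop along it.

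\subsection{Gaussian Means}

Rescale the data so that $\sigma^2/N=1$. The subroutine \textsc{Locate} receives a fold $j$ and points $Y_k\in\R^s$, $k\in I_j$, which are Gaussian with identity covariance given $P_k$. Let $\kappa(x,y)=\exp(-\|x-y\|^2/(2s))$. In the reproducing kernel Hilbert space of $\kappa$, the pair
\[
F(\cD_k)=\kappa(\cdot,Y_k),\qquad G\equiv(1+2/s)^{-s/2}
\]
is a probe, because $\|\E_PF\|^2=\E_P\,\kappa(Y,Y')=G$ for independent copies $Y,Y'$. Write $f_t=\hat E_{j,t}F$, a function on $\R^s$, and define the mean shift step \citep{fukunaga1975}
\[
M_f(x)=x+(s+1)\nabla f(x)/f(x).
\]
\textsc{Locate} computes $\hat t$, picks the point $x_0\in\{Y_k:k\in I_j\}$ that maximizes $f_{\hat t}$, and returns $M_{f_{\hat t}}(x_0)$. If this is undefined, it returns zero.

\begin{algorithm}[H]
\caption{LIP extrapolation for Gaussian means (units with $\sigma^2/N=1$)}\label{alg:main}
\begin{algorithmic}[1]
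\STATE Run \textsc{Locate} on fold 1 with $Y_k=\hat\theta_k$. Keep its output $\tilde\theta$ and its functions $f_t$.
\STATE Take a line $\ell$ containing $\{M_{f_t}(\tilde\theta):t\ge0,\ f_t(\tilde\theta)\ne0\}$, with unit direction $u$.
\STATE Run \textsc{Locate} on fold 2 with $Y_k=\ip u{\hat\theta_k}$ to get $y$. Let $\check\theta\in\ell$ satisfy $\ip u{\check\theta}=y$.
\STATE Return the projection $\hat\theta$ of $\check\theta$ onto the following cylinder (all of $\R^d$ if $N_0=0$):
\[
\mathcal C=\Bigl\{\hat\theta_0+\alpha u+v:\ |\alpha|\le\sqrt{2LN/N_0},\ v\perp u,\ \|v\|\le(\sqrt d+\sqrt{2L})\sqrt{N/N_0}\Bigr\}.
\]
\end{algorithmic}
\end{algorithm}

The line in step 2 exists. The vectors $(f_t(\tilde\theta),\nabla f_t(\tilde\theta))$ are affine in $t$, so they span a space of dimension at most two. The elements of that space with first coordinate one lie on a line. Given the sample means, the algorithm uses $O(K^2d)$ operations and two one-dimensional searches.

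\subsection{Arbitrary Distributions}\label{sec:general}

Let $N\ge2$ and $n=\lfloor N/2\rfloor$, and take disjoint blocks $\cD_k',\cD_k''$ of $n$ observations from each source. Any indicator $T$ of a block gives the probe
\begin{equation}\label{eq:probe}
F(\cD_k)=T(\cD_k'),\qquad G(\cD_k)=T(\cD_k')\,T(\cD_k''),
\end{equation}
which is valid for every distribution. For a class $\cT$ of indicators, choose $T^\circ\in\cT$ to maximize $|\sum_{k\in I_1}z_kT(\cD_k')|$. Compute $\hat t$ on fold 2 from the probe of $T^\circ$, and estimate every $\E_{P_0}T$ by $\hat E_{1,\hat t}T$. To estimate $P_0(A)$, we apply this to the indicators that a block has at least $i$ points in $A$, and then fit a binomial distribution. Appendix~\ref{app:free} gives the details, including a selection step for classes that are large relative to $m$.

\section{Theoretical Results}

We first give upper bounds for Gaussian means and for arbitrary distributions, and then lower bounds. All proofs are in Appendix~\ref{app:proofs}.

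\subsection{Finite sample cold-start error under a weak LIP}

\begin{theorem}[Cold-start error]\label{thm:main}
In the Gaussian case, let the LIP be informative with $m\ge C_0L$. For every $\theta_0$ and $\phi$, with probability at least $1-Ce^{-L}$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\|\hat\theta-\theta_0\|^2\le CL\Biggl(\underbrace{\frac{d\sigma^2}{N_0+Nm}}_{\text{oracle with $m$ sources}}+\underbrace{\frac{\sigma^2}{N_0+N\sqrt m}}_{\text{unknown calibration}}\Biggr).
\end{equation}
For any LIP and any source data, $\E\|\hat\theta-\theta_0\|^2\le C(d+L)\sigma^2/N_0$.
\end{theorem}

The theorem allows $N=1$ and $N_0=0$. For fixed $\rho>0$ and $d\ge\sqrt r$, it gives the oracle rate $d\sigma^2/(N_0+Nr)$ up to a constant, however small the fraction of relevant sources is. The proof shows that the line $\ell$ passes close to $\theta_0$, because it contains the point indexed by the unknown $t^*$. This gives the first term. The second term comes from locating $\theta_0$ along $\ell$. It disappears if $t^*$ is known, for example if the LIP is known to equal $p$.

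The next result shows that \eqref{eq:m} is the correct count of sources, including the constant.

\begin{theorem}[Exact value of a LIP]\label{thm:sharp}
Consider a sequence of Gaussian problems with informative LIPs, $d\to\infty$ and $1\le N_0=o(Nm)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Fix $q$ and take $L=4\log(NK)$. If $L^3=o(m)$ and $mL=o(d^2)$, then Algorithm~\ref{alg:main} satisfies
\[
\sup_{\theta_0,\phi}\E\|\hat\theta-\theta_0\|^2\le\frac{1+o(1)}{1-q}\cdot\frac{d\sigma^2}{N_0+Nm}.
\]
\item Let $p_k$ be an affine function of $\pi_k$, for example $p=\pi$. If $\limsup\bar p<1$ and $d=o(m^2/K)$, then every estimator, even one that knows $p$, satisfies
\[
\sup_{\theta_0,\phi}\E\|\hat\theta-\theta_0\|^2\ge(1-o(1))\,\frac{d\sigma^2}{N_0+Nm}.
\]
\end{enumerate}
\end{theorem}

Since $q$ is arbitrary, the two bounds determine the minimax MSE to first order. The growth conditions in (a) and (b) hold together if $\rho$ and $\bar p$ are fixed, $N$ is polynomial in $K$, and $\sqrt{K\log K}\ll d\ll K$.

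\subsection{Cold start without a likelihood}

For a class $\cA$ of measurable sets, write $\|P-P'\|_\cA=\sup_{A\in\cA}|P(A)-P'(A)|$. We take $\cA$ countable to avoid questions of measurability.

\begin{theorem}[Arbitrary distributions]\label{thm:free}
Let $N\ge2$, $L\ge1$, and let $\cA$ have VC dimension $D\ge1$. There is an estimator $\hat P:\cA\to[0,1]$, computed from $\pi$ and the source data, with the following property. If the LIP is informative and $m\ge C_0(L+\log(NK))$, then for every $P_0$ and $\phi$, with probability at least $1-Ce^{-L}\log K$,
\begin{equation}\label{eq:free}
\|\hat P-P_0\|_\cA^2\le\frac CN\left(\frac{(D+L)\log(NK)}m+\sqrt{\frac Lm}\right).
\end{equation}
\end{theorem}

If $\cA$ consists of the error sets of a class of classifiers, minimizing $\hat P$ gives target excess risk at most $2\|\hat P-P_0\|_\cA$. The null may have infinitely many components, and $P_0$ may be a mixture of them. The estimator in this theorem is not computationally efficient in general.

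\subsection{Lower bounds}

Let $z_+$ be the coordinatewise positive part of $z$.

\begin{theorem}[Both terms are necessary]\label{thm:lower}
Fix a LIP with $\|z_+\|^2\ge1/4$, and let $1\le m_0\le1/(256\max_kz_k^2)$. In the Gaussian case, even if the null is a known point mass, for every estimator there are $\theta_0$ and $p$, with an informative LIP and $m\ge m_0$, such that with probability at least $1/4$,
\[
\|\hat\theta-\theta_0\|^2\ge c\,\sigma^2\left(\frac{\min(d,m_0)}{N_0+Nm_0}+\frac1{N_0+N\sqrt{m_0}}\right).
\]
For arbitrary distributions and any class $\cA$ of VC dimension $D\ge2$, the same bound holds for $\|\hat P-P_0\|_\cA^2$, with $\sigma=1$ and $D$ in place of $d$.
\end{theorem}

For example, the indicator of a shortlist of $K'\le K/2$ sources qualifies for all $1\le m_0\le K'/256$. At fixed confidence, \eqref{eq:main} is thus minimax over $\{m\ge m_0\}$ when $d\le m_0$, and \eqref{eq:free} is minimax up to logarithms when $D\le m_0$. For larger $d$, the first term cannot be improved as a function of $m$ alone, since a perfect LIP has $m=|R|$.

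The remaining hypotheses cannot be dropped either.

\begin{proposition}[Necessity of the hypotheses]\label{prop:need}
Let $\max_kp_k\le1/2$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item In the Gaussian case with $N_0\ge1$, suppose that $p$ is constant, or that each source may have its own arbitrary null. For all $K$ and $N$, every estimator has squared error at least $\sigma^2/(4N_0)$ with probability at least $1/4$ in some configuration.
\item For arbitrary distributions with $N=1$, the source data need not identify $P_0$, even under an informative LIP.
\end{enumerate}
\end{proposition}

\begin{remark}[Approximately common nulls]\label{rem:leak}
Theorems~\ref{thm:main} and~\ref{thm:free} hold unchanged if source $k$ has its own null $\phi_k$ and $\sum_k\|\phi_k-\phi\|_1^2\le L$ for some null $\phi$. Here $\|\cdot\|_1$ is the total mass of the absolute value of a signed measure.
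\end{remark}

\section{Discussion}

Within the hierarchical model, a LIP that favors mostly irrelevant sources can replace target data, and no null likelihood has to be chosen. Its worst-case value is governed by its correlation with relevance.

The main limitation is the common null, which we inherit from the model of \citet{chen2026}. It means that the scores of irrelevant sources are unrelated to their distributions. An LLM that systematically prefers near misses violates this. Remark~\ref{rem:leak} allows small violations, and Proposition~\ref{prop:need} shows that arbitrary ones cannot be tolerated. Like the earlier theory, ours treats $\pi$ as fixed, so it does not cover scores that react to the sampling noise in the data used for estimation. Finally, the results concern many sources. We have not optimized constants or run experiments, and we do not improve the guarantee of \citet{chen2026} for a few well-separated sources and an accurate prior.

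\appendix

\section{Proofs}\label{app:proofs}

We use two standard bounds. Let $X_k$ be independent and let $b$ be a fixed vector. For a Hilbert-valued $F$ with $\|F\|\le1$, and for a countable class $\cT$ of indicators of VC dimension at most $D\ge1$, each of the following holds with probability at least $1-e^{-L}$:
\begin{align}
\Bigl\|\sum_kb_k\bigl(F(X_k)-\E F(X_k)\bigr)\Bigr\|&\le(1+\sqrt{2L})\,\|b\|,\label{eq:hilbert}\\
\sup_{T\in\cT}\Bigl|\sum_kb_k\bigl(T(X_k)-\E T(X_k)\bigr)\Bigr|&\le C\sqrt{D+L}\,\|b\|.\label{eq:vc}
\end{align}
The first left side has mean at most $\|b\|$ by orthogonality. The second has mean at most $C\sqrt D\|b\|$ by symmetrization, Dudley's entropy integral, and the uniform covering bound for VC classes \citep[Theorem~2.6.4]{vdv1996}, applied to the measure $\sum_kb_k^2\delta_{X_k}/\|b\|^2$. The bounded differences inequality \citep[Theorem~6.2]{boucheron2013} then gives both statements.

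\subsection{Proof of Lemma~\ref{lem:ray}}

\emph{Concentration.} Put $F_0=\E_{P_0}F$, $F_\phi=\int\E_PF\,d\phi(P)$, $\mu_k=p_kF_0+(1-p_k)F_\phi$ and $\zeta_k=\one\{k\in I_j\}/q_j-1$. For $b\in\R^K$, let
\begin{equation}\label{eq:split}
\begin{split}
S_b(F)&:=\frac1{q_j}\sum_{k\in I_j}b_kF(\cD_k)-\sum_kb_k\mu_k\\
&=\frac1{q_j}\sum_{k\in I_j}b_k(F(\cD_k)-\mu_k)+F_0\sum_kb_kp_k\zeta_k+F_\phi\sum_kb_k(1-p_k)\zeta_k .
\end{split}
\end{equation}
Given the split and the other fold, $F$ is fixed and the datasets in $I_j$ are independent with their original laws. So \eqref{eq:hilbert} bounds the first term by $(1+\sqrt{2L})\|b\|/q$. The two scalar sums do not involve $F$. By Hoeffding's inequality, each is at most $\sqrt{L/2}\,\|b\|/q$ in absolute value with probability at least $1-2e^{-L}$. Hence $\|S_b(F)\|\le4\sqrt L\|b\|/q$ with probability at least $1-5e^{-L}$.

In the setting of Remark~\ref{rem:leak}, the mean of $F(\cD_k)$ differs from $\mu_k$ by at most $\|\phi_k-\phi\|_1$. By Cauchy--Schwarz, this adds at most $\sqrt L\|b\|/q$, uniformly in $F$. The constant $5$ in $\epsilon(t)$ covers it. The proofs of Theorems~\ref{thm:main} and~\ref{thm:free} use the common null only through \eqref{eq:split}, so this also proves the remark.

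Since $\hat E_{j,t}F-E_tF=S_{\one/K}(F)+tS_z(F)$, part (i) follows. The same bound holds for $G$. We work on the event where both hold.

\emph{No overshoot.} Let $v=\int\|\E_PF-F_\phi\|^2d\phi(P)\ge0$. By \eqref{eq:ray} and the definition of a probe,
\[
V(t):=E_tG-\|E_tF\|^2=(1-a(t))\,v+a(t)(1-a(t))\,\Delta^2 .
\]
If the inequality in \eqref{eq:stop} holds at $t$, the concentration bounds give $V(t)>0$. For $t\ge t^*$ we have $a(t)\ge1$, so $V(t)\le0$. Therefore $\hat t\le t^*$.

\emph{Remaining bias.} The second claim of (ii) is trivial if $\hat t=t^*$, and also if $\epsilon_*>1$, since $\Delta\le2$. Otherwise let $t'=(\hat t+t^*)/2$. The inequality in \eqref{eq:stop} fails at $t'$, so
\[
E_{t'}G\le2\epsilon_*+(\|E_{t'}F\|+2\epsilon_*)^2 .
\]
As $\Lambda_{t'}$ is a probability measure, $\|E_{t'}F\|\le1$, and thus $V(t')\le10\epsilon_*$. On the other hand, $a(t')=(1+a(\hat t))/2\ge1/2$ gives $V(t')\ge(1-a(\hat t))\Delta^2/4$. This proves (ii). Finally, $0\le1-a(\hat t)\le1$ gives
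\[
\|E_{\hat t}F-F_0\|=(1-a(\hat t))\Delta\le\sqrt{40\epsilon_*},
\]
and (iii) follows from (i). \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use units with $\sigma^2/N=1$. Choose $C_0$ so large that $\eta:=\epsilon_*+\sqrt{40\epsilon_*}\le0.01$ and $3qm/4\ge L$.

Consider either call to \textsc{Locate}, and let $\vartheta\in\R^s$ be the mean of $Y_k$ for a relevant source. A Gaussian integral shows that $\Psi:=\E_{P_0}F$ is the function
\[
\Psi(x)=(1+1/s)^{-s/2}\exp\Bigl(-\frac{\|x-\vartheta\|^2}{2(s+1)}\Bigr),\qquad e^{-1/2}\le(1+1/s)^{-s/2}\le1 .
\]
Since $(s+1)\nabla\Psi(x)=-(x-\vartheta)\Psi(x)$, any $f=\Psi+\xi$ with $f(x)\ne0$ satisfies
\begin{equation}\label{eq:shift}
M_f(x)-\vartheta=\frac{(x-\vartheta)\,\xi(x)+(s+1)\nabla\xi(x)}{f(x)} .
\end{equation}
The representers of evaluation and of the first and second directional derivatives have squared norms $1$, $1/s$ and $3/s^2$. Hence, with $\|\xi\|$ the Hilbert norm,
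\begin{equation}\label{eq:rkhs}
|\xi(x)|\le\|\xi\|,\qquad\|\nabla\xi(x)\|\le\|\xi\|/\sqrt s,\qquad\|\nabla^2\xi(x)\|_{\mathrm{op}}\le\sqrt3\,\|\xi\|/s .
\end{equation}

\begin{lemma}\label{lem:locate}
With probability at least $1-Ce^{-L}$, the output of \textsc{Locate} is within $80\sqrt s\,\eta$ of $\vartheta$.
\end{lemma}

\begin{proof}
In the second call, the probe depends only on the split and fold 1, through $u$. So Lemma~\ref{lem:ray} applies to both calls and gives $\|f_{\hat t}-\Psi\|\le\eta$.

Condition on the split and the other fold. By Markov's inequality, source $k\in I_j$ is relevant and has $\|Y_k-\vartheta\|\le2\sqrt s$ with probability at least $3p_k/4$. Averaging over the split, the probability that no such source exists is at most $\prod_k(1-3q_jp_k/4)\le e^{-3qr/4}\le e^{-L}$.

At such a point, $\Psi\ge e^{-5/2}>0.08$. Thus $f_{\hat t}(x_0)\ge0.07$ and $\Psi(x_0)\ge0.06$, which implies $\|x_0-\vartheta\|^2\le12s$. By \eqref{eq:shift} and \eqref{eq:rkhs}, the error is at most $(\sqrt{12}+2)\sqrt s\,\eta/0.07\le80\sqrt s\,\eta$.
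\end{proof}

Let $\mathcal G$ be the event that Lemmas~\ref{lem:ray} and~\ref{lem:locate} hold for both calls and that $\theta_0\in\mathcal C$. Since $u$ is independent of $\hat\theta_0$, Gaussian concentration gives $\Pr(\theta_0\notin\mathcal C)\le3e^{-L}$. So $\Pr(\mathcal G^c)\le Ce^{-L}$. We work on $\mathcal G$.

\emph{Error across the line.} For the first call, put $\xi=f_{t^*}-\Psi$. Lemma~\ref{lem:ray}(i) and \eqref{eq:norm} give $\|\xi\|\le\epsilon_*$. Lemma~\ref{lem:locate} gives $\|\tilde\theta-\theta_0\|\le0.8\sqrt d$, so $f_{t^*}(\tilde\theta)\ge e^{-0.82}-0.01\ge0.4$. The point $M_{f_{t^*}}(\tilde\theta)$ therefore lies on $\ell$. By \eqref{eq:shift} and \eqref{eq:rkhs},
\[
\mathrm{dist}(\theta_0,\ell)^2\le\|M_{f_{t^*}}(\tilde\theta)-\theta_0\|^2\le49\,d\epsilon_*^2\le CdL/m .
\]

\emph{Error along the line.} Lemma~\ref{lem:locate} with $s=1$ gives $(y-\ip u{\theta_0})^2\le C\epsilon_*\le C\sqrt{L/m}$. These two errors are the components of $\check\theta-\theta_0$ orthogonal and parallel to $u$.

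\emph{Target data.} The cylinder is the product of a ball and an interval, so projection acts on the two components separately. Since $\theta_0\in\mathcal C$, neither error increases, and each ends up at most twice the corresponding radius. Hence
\[
\|\hat\theta-\theta_0\|^2\le C\min\Bigl\{\frac{dL}m,\frac{(d+L)N}{N_0}\Bigr\}+C\min\Bigl\{\sqrt{\frac Lm},\frac{LN}{N_0}\Bigr\}.
\]
Multiplying by $\sigma^2/N$ gives \eqref{eq:main}. Whatever the LIP and the source data, $\hat\theta\in\mathcal C$, so
\begin{equation}\label{eq:safe}
\|\hat\theta-\hat\theta_0\|^2\le C(d+L)N/N_0 .
\end{equation}
This gives the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We keep the units and notation of the preceding proof.

\emph{(a)} On $\mathcal G$ we have $\|\tilde\theta-\theta_0\|\le C\sqrt{d\epsilon_*}$, and hence $f_{t^*}(\tilde\theta)\ge e^{-1/2}(1-C\epsilon_*)$. In \eqref{eq:shift}, use the Hessian bound of \eqref{eq:rkhs} to replace $\nabla\xi(\tilde\theta)$ by $\nabla\xi(\theta_0)$. As $\epsilon_*\to0$, this gives
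\begin{equation}\label{eq:fine}
\mathrm{dist}(\theta_0,\ell)\le(1+C\epsilon_*)\sqrt e\,(d+1)\|\nabla\xi(\theta_0)\|+C\sqrt d\,\epsilon_*^{3/2}.
\end{equation}
Since $\nabla\Psi(\theta_0)=0$,
\[
\nabla\xi(\theta_0)=\frac1{q_1d}\sum_k\one\{k\in I_1\}\,w_k(t^*)\,(\hat\theta_k-\theta_0)\,\kappa(\theta_0,\hat\theta_k).
\]
The summands are independent, and the sum has mean zero by \eqref{eq:norm} and symmetry. Its second moment is therefore at most the sum of the second moments of its terms. Because $\sup_x\|x\|^2e^{-\|x\|^2/d}=d/e$,
\[
\E\|\nabla\xi(\theta_0)\|^2\le\frac{\|w(t^*)\|^2}{q_1d^2}\cdot\frac de=\frac1{e\,q_1dm}.
\]
The condition $L^3=o(m)$ gives $\epsilon_*^3=o(1/m)$. By \eqref{eq:fine} and Minkowski's inequality,
\[
\E[\mathrm{dist}(\theta_0,\ell)^2\one_{\mathcal G}]\le(1+o(1))\,\frac d{q_1m}.
\]
On $\mathcal G$, the squared error along $\ell$ is $O(\sqrt{L/m})=o(d/m)$, and the projection does not increase the error. By \eqref{eq:safe}, Cauchy--Schwarz and $N_0\ge1$, the event $\mathcal G^c$ contributes at most $C(d+L)Ne^{-L/2}\le CdL/K^2=o(d/m)$. All bounds are uniform in $\theta_0$ and $\phi$. Rescaling and $N_0=o(Nm)$ finish the proof.

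\emph{(b)} Let
\[
\lambda=\frac{\ip p{\one-p}}{\|\one-p\|^2},\qquad b=p-\lambda(\one-p).
\]
Cauchy--Schwarz gives $1\le1+\lambda\le1/(1-\bar p)=O(1)$. The vector $b$ is nonzero and lies in the span of $\one$ and $z$. It satisfies $\ip b{\one-p}=0$ and $\ip bp=\|b\|^2$. So $b/\|b\|^2$ sums to one and has inner product one with $p$. It therefore equals $w(t^*)$, and $\|b\|^2=m$.

Consider the submodel $\theta_0=\theta$, $\phi=\delta_{-\lambda\theta}$. The sample means are sufficient, and $\hat\theta_k=b_k\theta+W_k+Z_k$. Here $Z_k$ is standard Gaussian, and $W_k$ is independent of it and centered, with $\|W_k\|\le(1+\lambda)\|\theta\|$. Let $W_k'$ be an independent copy of $W_k$. If $(1+\lambda)\|\theta\|\le1$, then $e^x\le1+x+x^2$ on $[-1,1]$ gives
\begin{equation}\label{eq:chi}
\chi^2\bigl(\mathrm{Law}(\hat\theta_k)\,\|\,\cN(b_k\theta,I)\bigr)=\E e^{\ip{W_k}{W_k'}}-1\le(1+\lambda)^4\|\theta\|^4 .
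\end{equation}

Put $m'=m+N_0/N$ and fix $\gamma\in(0,1)$. Give $\theta$ the prior $\cN(0,I/(\gamma m'))$, conditioned on $\|\theta\|^2\le2d/(\gamma m')$. The conditioning event has probability at least $1/2$. Let $\mathbb P$ be the joint law of $\theta$ and the sample means, and let $\mathbb Q$ be the same law with all $W_k$ set to zero. Since $d=o(m^2/K)=o(m)$, the bound \eqref{eq:chi} eventually applies on the support of the prior. It yields $\mathrm{KL}(\mathbb P\|\mathbb Q)=O(Kd^2/m^2)=o(d)$.

For any estimator, let $\mathcal E=\{\|\hat\theta-\theta\|^2\le(1-\gamma)d/m'\}$. With $W_k=0$ and the unconditioned prior, the posterior is Gaussian with covariance $I/((1+\gamma)m')$. A ball of given radius has the largest posterior probability when it is centered at the posterior mean. Therefore
\[
\mathbb Q(\mathcal E)\le2\Pr\bigl(\chi^2_d\le(1-\gamma^2)d\bigr)\le2e^{-\gamma^4d/4}.
\]
By data processing, $\mathbb P(\mathcal E)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2)/\log(1/\mathbb Q(\mathcal E))\to0$. The Bayes risk is thus at least $(1-\gamma-o(1))\,d/m'$. Let $\gamma\downarrow0$ and rescale. \qed

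\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

Take $q=1/2$. We first analyze the procedure of Sec.~\ref{sec:general}.

\begin{proposition}\label{prop:class}
Let the LIP be informative with $m\ge L$, and let $\cT$ be a countable class of block indicators of VC dimension at most $D'\ge1$. With probability at least $1-Ce^{-L}$,
\[
\sup_{T\in\cT}|\hat E_{1,\hat t}T-\E_{P_0}T|\le C\sqrt{(D'+L)/m}+C(L/m)^{1/4}.
\]
\end{proposition}

\begin{proof}
Apply \eqref{eq:vc} to the first term of \eqref{eq:split} on fold 1, and bound the scalar sums as before. With the stated probability,
\[
\sup_T|S_b(T)|\le H\|b\|\quad\text{for }b\in\{\one/K,z\},\qquad H=C\sqrt{D'+L}.
\]
Put $\Gamma(T)=\E_{P_0}T-\int\E_PT\,d\phi(P)$. Then $q_1^{-1}\sum_{k\in I_1}z_kT(\cD_k')=\ip zp\Gamma(T)+S_z(T)$. The choice of $T^\circ$ therefore gives
\[
\sup_T|\Gamma(T)|\le|\Gamma(T^\circ)|+2H/\ip zp .
\]
Lemma~\ref{lem:ray} on fold 2 gives $\hat t\le t^*$ and $(1-a(\hat t))|\Gamma(T^\circ)|\le\sqrt{40\epsilon_*}$. Also $0\le1-a(\hat t)\le1-\bar p=t^*\ip zp$. Hence, for every $T$,
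\[
|\hat E_{1,\hat t}T-\E_{P_0}T|\le H(K^{-1/2}+\hat t)+(1-a(\hat t))|\Gamma(T)|\le H(K^{-1/2}+3t^*)+\sqrt{40\epsilon_*}.
\]
Both $K^{-1/2}$ and $t^*$ are at most $m^{-1/2}$ by \eqref{eq:norm}.
\end{proof}

The factor $1/N$ comes from fitting binomial distributions, a device also used by \citet{qiao2018}. Let $B_i(v)=\Pr(\mathrm{Bin}(n,v)\ge i)$ for $1\le i\le n$.

\begin{lemma}\label{lem:binom}
For $v,v'\in[0,1]$, we have $\max_i|B_i(v)-B_i(v')|\ge\frac17\min(1,\sqrt n\,|v-v'|)$. Consequently, if $\max_i|\hat B_i-B_i(v)|\le\eta<1/14$, then any minimizer $\hat v$ of $\max_i|\hat B_i-B_i(\cdot)|$ satisfies $|\hat v-v|\le14\eta/\sqrt n$.
\end{lemma}

\begin{proof}
By monotonicity, we may assume $v<v'\le v+n^{-1/2}$. The set $J=\{i:|i-1-(n-1)v|\le2\sqrt n\}$ has at most $5\sqrt n$ elements. We have $B_i'(x)=n\Pr(\mathrm{Bin}(n-1,x)=i-1)$, so Chebyshev's inequality gives $\sum_{i\in J}B_i'(x)\ge3n/4$ on $[v,v']$. Integrating, some $i$ has $B_i(v')-B_i(v)\ge\frac3{20}\sqrt n\,(v'-v)$. For the consequence, note that $\max_i|B_i(\hat v)-B_i(v)|\le2\eta<1/7$.
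\end{proof}

Let $T_{A,i}$ indicate that a block has at least $i$ points in $A$, so that $\E_{P_0}T_{A,i}=B_i(P_0(A))$. Suppose first that we are given $m_0$ with $\frac12C_0(L+\log(NK))\le m_0\le m$. We construct an estimator that satisfies \eqref{eq:free}, with $m_0$ in place of $m$, with probability at least $1-Ce^{-L}$. Let $C_1$ be a large constant.

\emph{Case 1: $m_0\ge C_1D\log(2N)$.} Let $\cT=\{T_{A,i}:A\in\cA,\ i\le n\}$. By the Sauer--Shelah lemma, $\cT$ induces at most $n(enl/D)^D$ patterns on $l\ge D$ blocks. Its VC dimension is thus at most $CD\log(2N)$. For large $C_0$ and $C_1$, the bound in Proposition~\ref{prop:class} is below $1/14$. Applying Lemma~\ref{lem:binom} to each $A$ gives the claim.

\emph{Case 2: $m_0<C_1D\log(2N)$.} Here an additive $C/N$ in the squared error is within \eqref{eq:free}. Choose $c'\in(0,1/2]$ such that the bound in Lemma~\ref{lem:ray}(iii) is below $1/14$ whenever its confidence parameter is at most $c'm$. Put
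\[
g=\lfloor c'm_0/(4\log K)\rfloor,\qquad L'=L+\log N+2g\log K .
\]
For large $C_0$, we have $1\le g\le m/4$ and $L'\le c'm_0$.

For each $S\subseteq I_1$ of size $g$, let $\hat P_S$ be the empirical distribution of the pooled data of $S$. The number of relevant sources in $I_1$ is a sum of independent indicators with mean $r/2\ge m/2$. By the Chernoff bound, it is at least $g$ with probability at least $1-e^{-m/16}\ge1-e^{-L}$. Let $S^\circ$ consist of the first $g$ of these sources. Conditioning on the split and the relevance indicators, \eqref{eq:vc} gives, with probability at least $1-e^{-L}$,
\[
\|\hat P_{S^\circ}-P_0\|_\cA\le C\sqrt{(D+L)/(Ng)} .
\]

For each pair $S,S'$, choose a set in $\cA$ that attains $\|\hat P_S-\hat P_{S'}\|_\cA$. Such a set exists because empirical measures take finitely many values. These sets form a class $\cA'$ of size at most $K^{2g}$, determined by the split and fold 1. For each $A\in\cA'$ and $i\le n$, run \eqref{eq:stop} separately on fold 2, with the probe \eqref{eq:probe} of $T_{A,i}$ and confidence parameter $L'$. By Lemma~\ref{lem:ray}(iii), a union bound and Lemma~\ref{lem:binom}, we obtain numbers $\hat v(A)$ with
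\[
\max_{A\in\cA'}|\hat v(A)-P_0(A)|\le n^{-1/2},
\]
except with probability $CNK^{2g}e^{-L'}=Ce^{-L}$.

As in the minimum distance method of \citet{yatracos1985}, return the candidate $\hat P_{\hat S}$ that minimizes $\max_{A\in\cA'}|\hat P_S(A)-\hat v(A)|$. Then
\[
\|\hat P_{\hat S}-\hat P_{S^\circ}\|_\cA=\|\hat P_{\hat S}-\hat P_{S^\circ}\|_{\cA'}\le2\|\hat P_{S^\circ}-P_0\|_\cA+2n^{-1/2}.
\]
Its squared error is therefore at most $C(D+L)\log K/(Nm_0)+C/N$, as required.

\emph{Adaptation to $m$.} We use the method of \citet{lepski1991}. Compute the estimator $\hat P_i$ for each $m_0=2^i$ between $\frac12C_0(L+\log(NK))$ and $K$. Let $\eta_i$ be the square root of the right side of \eqref{eq:free} at $m=2^i$. It decreases in $i$. Return $\hat P_i$ for the largest $i$ such that $\|\hat P_i-\hat P_{i'}\|_\cA\le2\eta_{i'}$ for all $i'<i$ in the grid.

Let $i^*$ be the largest index with $2^{i^*}\le m$. With probability at least $1-Ce^{-L}\log K$, every $\hat P_i$ with $i\le i^*$ has error at most $\eta_i$. The selected index is then at least $i^*$, and the selected estimator has error at most $3\eta_{i^*}$. Since $2^{i^*}>m/2$, this proves \eqref{eq:free}. \qed

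\subsection{Proof of Theorem~\ref{thm:lower}}

We use the two-point method, Fano's inequality and the Varshamov--Gilbert bound \citep[Chapter~2]{tsybakov2009}. Let $p=\sqrt{m_0}\,z_+/\|z_+\|^2$. The hypotheses give
\[
\ip zp=\sqrt{m_0},\qquad\|p\|^2\le4m_0,\qquad\max_kp_k\le1/4 .
\]
By \eqref{eq:m}, $m\ge\rho^2r\ge\ip zp^2$. So both $p$ and $2p$ have effective number at least $m_0$.

We treat the two models together, using a parameter $\theta\in\R^s$ with $\|\theta\|_\infty\le1/(2\sqrt s)$. In the Gaussian case, take units with $\sigma^2/N=1$ and let $\theta$ be the first $s\le d$ coordinates of the mean, the others being zero. In the general case, label $2s\le D$ points shattered by $\cA$ as $(i,\pm)$, and define
\[
U_\theta(i,\pm)=\frac{1\pm\theta_i\sqrt{s/N}}{2s},\qquad\text{so that}\qquad\|U_\theta-U_{\theta'}\|_\cA=\frac{\|\theta-\theta'\|_1}{2\sqrt{sN}} .
\]
Let $Q_\theta$ be the law of a source dataset with parameter $\theta$, and let the null be the point mass at $\theta=0$. In both models,
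\[
\int\frac{dQ_\theta}{dQ_0}\frac{dQ_{\theta'}}{dQ_0}\,dQ_0=\sum_{l\ge0}\beta_l\ip\theta{\theta'}^l,\qquad\beta_0=1,\quad0\le\beta_l\le1/l!,
\]
since the series is $e^x$ or $(1+x/N)^N$. In both models, the KL divergence between the laws of the target data at $\theta$ and $\theta'$ is at most $2N_0\|\theta-\theta'\|^2/N$.

\emph{The second term.} Take $s=1$ and $0<h\le1/4$. Compare the configuration $(p,\theta=2h)$ with $(2p,\theta=h)$. The two laws of source $k$ differ by $p_k[(Q_{2h}-Q_0)-2(Q_h-Q_0)]$, and the second law is at least $Q_0/2$. Their $\chi^2$ divergence is therefore at most
\[
2p_k^2\sum_{l\ge1}\beta_l(2^l-2)^2h^{2l}\le2p_k^2\bigl(e^{4h^2}-1-4h^2\bigr)\le32p_k^2h^4 .
\]
The total KL divergence is at most $128m_0h^4+2N_0h^2/N$. For $h^2=c/(\sqrt{m_0}+N_0/N)$ with small $c$, it is at most $1/2$. By Pinsker's inequality, so is the total variation distance. In one of the two configurations, the error is thus at least half the distance between the targets with probability at least $1/4$. That distance is $\sigma h/\sqrt N$ in the original Gaussian units, and $h/(2\sqrt N)$ in the general case.

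\emph{The first term.} Let $s=\lfloor\min(d,m_0)/2\rfloor$, with $D$ in place of $d$ in the general case. If $s<100$, the first term is at most a constant times the second. Otherwise put $h^2=cs/(m_0+N_0/N)\le1/4$. Choose at least $2^{s/8}$ vectors in $\{\pm h/\sqrt s\}^s$ that differ pairwise in at least $s/8$ coordinates. With relevance probabilities $p$, each has KL divergence from $\theta=0$ at most
\[
\|p\|^2(e^{h^2}-1)+2N_0h^2/N\le8(m_0+N_0/N)h^2=8cs .
\]
For small $c$, Fano's inequality shows that every test among these vectors errs with probability at least $1/4$ at one of them. The targets are pairwise at least $\sigma h/\sqrt{2N}$ apart in the Gaussian case, and at least $h/(8\sqrt N)$ apart in the general case. This gives the first term. The larger of the two terms is at least half their sum. \qed

\subsection{Proof of Proposition~\ref{prop:need}}

\emph{(a)} Take distinct $\theta,\theta',\theta''$ with $\|\theta-\theta'\|=\sigma/\sqrt{N_0}$. Let the mean of source $k$ have the law $p_k\delta_\theta+p_k\delta_{\theta'}+(1-2p_k)\delta_{\theta''}$. This has the form $p_k\delta_{\theta_0}+(1-p_k)\phi_k$ both for $\theta_0=\theta$ and for $\theta_0=\theta'$. If $p$ is constant, $\phi_k$ does not depend on $k$. The source data have the same law in the two configurations, and the target data have KL divergence $1/2$. The two-point method gives the claim.

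\emph{(b)} Let $\phi$ be the point mass at $\mathrm{Bernoulli}(0)$. Under both $(p,P_0=\mathrm{Bernoulli}(1))$ and $(2p,P_0=\mathrm{Bernoulli}(1/2))$, the single observation of source $k$ is $\mathrm{Bernoulli}(p_k)$. A LIP that is informative for $p$ is also informative for $2p$. \qed

\end{document}
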